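# A Characterisation of Background Knowledge that Replaces Faithfulness in Constraint-based Causal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without background knowledge, Pearl-minimality singles out one Markov equivalence class only for distributions that are faithful to a graph. We ask which background knowledge makes it single out one class for every distribution. For knowledge about maximal anterial graphs that excludes no skeleton, we give a complete answer. Under positivity and composition, the knowledge must amount to assigning a time interval to each variable: edges point forwards in time, overlapping variables may be confounded, and simultaneous variables may be joined by undirected edges. Every such assignment works. Without composition the intervals must shrink to instants, and without positivity nothing works. The answer is the same for the sparsest Markov property. For directed acyclic graphs, we also characterise the sets of required and forbidden edges that replace faithfulness.

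**Keywords:** Causal Discovery; Graphical Models; Background Knowledge; Interval Orders

## 1 Introduction

Causal discovery seeks the graph behind an observed distribution. Constraint-based methods use only the conditional independencies of the distribution, and so aim to recover the graph up to Markov equivalence.

The usual guarantee requires faithfulness, which can be restrictive (Uhler et al., 2013). One alternative is to assume that the true graph is minimal among the graphs that fit the distribution, as in the sparsest permutation algorithm (Raskutti and Uhler, 2018). Teh, Sadeghi and Soo (2024) show that the correctness condition of such an algorithm has two parts: the true graph is minimal, and all minimal graphs are Markov equivalent. For Pearl-minimality in a class containing all directed acyclic graphs (DAGs), the two parts together amount to faithfulness again (Lam et al., 2022; Teh et al., 2024). Teh et al. show that uniqueness also fails for the existing stronger notions of minimality, and suggest background knowledge as a remedy. This leads to our question.

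> Which background knowledge makes the minimal graph unique, up to Markov equivalence, for every distribution?

Some sufficient conditions are classical. For positive distributions it is enough to know a causal order (Verma and Pearl, 1988), to know that the graph is undirected (Pearl, 1988), or to know the ordered blocks of a chain graph (Frydenberg, 1990). Under composition, there are corresponding results for covariance graphs (Kauermann, 1996) and regression graphs (Wermuth and Sadeghi, 2012). Bernstein et al. (2020) extend the construction to partial orders, and observe that the resulting graph can fail to fit the distribution. Work on tiered knowledge with latent variables (Andrews et al., 2020; Bang and Didelez, 2025) retains faithfulness. We know of no earlier converse.

We show the following: 1.) knowledge that excludes no skeleton gives uniqueness for all positive compositional distributions exactly when it amounts to a timetable of intervals, and Gaussian distributions alone already force a timetable to appear; 2.) for all positive distributions, the classical ordered blocks are the only such knowledge; 3.) for required and forbidden edges in DAGs, uniqueness is equivalent to an explicit condition on triples of nodes; 4.) the construction of Bernstein et al. is valid for all Gaussian distributions exactly when the partial order is an interval order.

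Section 2 gives the background and Section 3 the main results. Sections 4 and 5 contain applications. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Graphical Models

Graphs have node set $V=\{1,\dots,n\}$, where $n\ge3$. Two nodes are joined by at most one edge, which is directed ($\to$), undirected ($-$) or bidirected ($\leftrightarrow$). The *skeleton* $\operatorname{sk}(G)$ is the set of adjacent pairs, and we write $ij$ for the pair $\{i,j\}$.

A path from $i$ to $j$ is *semi-directed* if each edge is undirected or is directed towards $j$. We write $\operatorname{ant}(i,j)$ for the set of nodes, other than $i$ and $j$, with a semi-directed path to $i$ or $j$.

**Definition 1 (Anterial graphs; Lauritzen and Sadeghi, 2018).** A graph is *anterial* if, whenever there is a semi-directed path from $i$ to $j$, no edge between $i$ and $j$ has an arrowhead at $i$.

A *walk* may repeat nodes and edges. Its *sections* are its maximal undirected subwalks, which may be single nodes. A *collider section* has an arrowhead of the walk at both ends. A walk is *connecting given $C$* if every collider section meets $C$ and no other section does.

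For disjoint $A,B,C\subseteq V$, we write $A\perp_G B\mid C$ if no walk from $A$ to $B$ is connecting given $C$. The set of these triples is $J(G)$. For DAGs this is d-separation. Graphs with the same separations form a *Markov equivalence class* (MEC).

A *separator* of $ij$ is a set $C$ with $i\perp_Gj\mid C$. A graph is *maximal* if every non-adjacent pair has a separator. A *v-configuration* is a path $\langle i,k,j\rangle$ with non-adjacent endpoints, and is a *collider* if both edges have arrowheads at $k$. Applying the definition of a connecting walk to a v-configuration gives, for any separator $C$ of $ij$,

$$\langle i,k,j\rangle\text{ is a collider}\iff k\notin C. \tag{1}$$

Throughout, $\mathbb G$ is a class of maximal anterial graphs. These include DAGs, chain graphs and maximal ancestral graphs, and by Meek and Sadeghi (2026) they represent every mixed graph in which each missing edge has a separator. Two classes are *equivalent* if they represent the same MECs.

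### 2.2 Distributions

Let $J(P)$ be the set of conditional independencies of a distribution $P$. It satisfies the semi-graphoid axioms of symmetry, decomposition, weak union and contraction. We say that $P$ is *Markovian* to $G$ if $J(G)\subseteq J(P)$, and *faithful* to $G$ if equality holds. We use two further axioms.

- *Intersection:* $A\perp\!\!\!\perp B\mid C\cup D$ and $A\perp\!\!\!\perp D\mid C\cup B$ imply $A\perp\!\!\!\perp B\cup D\mid C$.
- *Composition:* $A\perp\!\!\!\perp B\mid C$ and $A\perp\!\!\!\perp D\mid C$ imply $A\perp\!\!\!\perp B\cup D\mid C$.

A semi-graphoid satisfying both is a *compositional graphoid*.

Let $\mathbb P_+$ be the distributions with a strictly positive density with respect to a product measure. These satisfy intersection. The state spaces are not fixed, and in particular all finite state spaces are allowed. Let $\mathbb P_c$ be the members of $\mathbb P_+$ satisfying composition, and let $\mathbb P_N$ be the non-singular Gaussian distributions on $\mathbb R^n$. Then $\mathbb P_N\subseteq\mathbb P_c\subseteq\mathbb P_+$.

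### 2.3 Minimality Assumptions

**Definition 2 (Minimality and uniqueness).** Let $P$ be Markovian to $G\in\mathbb G$.

1. The graph $G$ is *Pearl-minimal* for $P$ if no $H\in\mathbb G$ satisfies $J(G)\subsetneq J(H)\subseteq J(P)$.
2. The graph $G$ is a *sparsest Markov graph* of $P$ if $P$ is Markovian to no member of $\mathbb G$ with fewer edges.

We denote these properties by $\mathcal M$ and $\mathcal M_{\rm sp}$. Following Teh et al. (2024), we write $U_{\mathcal A}(P)=\top$ if all members of $\mathbb G$ having property $\mathcal A$ for $P$ are Markov equivalent.

The following auxiliary fact is due to Forster et al. (2018) for DAGs and to Teh et al. (2024) for maximal ancestral graphs. The appendix proves it in the generality needed here.

**Proposition 1 (Relating the two notions).** *In any class $\mathbb G$, sparsest Markov graphs are Pearl-minimal. Hence $U_{\mathcal M}(P)=\top$ implies $U_{\mathcal M_{\rm sp}}(P)=\top$.*

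## 3 Theory and Main Results

We identify background knowledge with the class $\mathbb G$ of graphs that it allows.

**Definition 3 (Decisive and full classes).** A class is *decisive* for a family of distributions $\mathbb P$ if $U_{\mathcal M}(P)=\top$ for every $P\in\mathbb P$. It is *full* if every set of pairs is the skeleton of some member.

In a decisive class, the algorithm that returns the Pearl-minimal members is correct whenever the true graph is Pearl-minimal. In a class that is not decisive, no algorithm has this guarantee. Fullness says that the knowledge leaves all adjacencies to be learned from data.

*Remark 1.* We apply minimality within $\mathbb G$. Teh et al. also consider first applying minimality in a larger class, and then discarding graphs that violate the knowledge. That procedure can discard every graph, and our converse results do not concern it. ◊

**Proposition 2 (Decisive classes).** *Let $\mathbb P$ be $\mathbb P_c$ or $\mathbb P_+$, and let $\mathbb P(G)$ be the set of its members that are Markovian to $G$.*

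1. *If $U_{\mathcal M_{\rm sp}}(P)=\top$ for all $P\in\mathbb P$, then members of $\mathbb G$ with the same skeleton are Markov equivalent.*
2. *The class $\mathbb G$ is decisive for $\mathbb P$ if and only if, for all $G,H\in\mathbb G$, some $K\in\mathbb G$ satisfies $\mathbb P(G)\cap\mathbb P(H)=\mathbb P(K)$.*

Thus a class that is decisive for $\mathbb P_c$ or $\mathbb P_+$ represents at most $2^{\binom n2}$ MECs, with equality exactly when it is full. The necessary condition in Item 1 is not sufficient.

**Example 1 (No colliders).** Among DAGs without colliders, the skeleton determines the MEC. However, a Gaussian distribution faithful to the undirected four-cycle has two non-equivalent sparsest Markov graphs in this class, one for each chord. ◊

### 3.1 Timetables

**Definition 4 (Timetable).** A *timetable* $\tau$ assigns to each node $i$ a real interval $[s_i,f_i]$, with $s_i\le f_i$. It is *instantaneous* if $s_i=f_i$ for all $i$. Write $i\preceq j$ if $f_i\le s_j$. For a set of pairs $S$, the graph $G^\tau_S$ has skeleton $S$, and its edge $ij$ is

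$$
\begin{cases}
i\to j&\text{if }i\preceq j\text{ and }j\not\preceq i,\\
i-j&\text{if }i\preceq j\text{ and }j\preceq i,\\
i\leftrightarrow j&\text{if }i\not\preceq j\text{ and }j\not\preceq i.
\end{cases}
$$

Let $\mathbb G_\tau$ be the class of all the graphs $G_S^\tau$, and put

$$C^\tau_{ij}=\{k\in V\setminus\{i,j\}:k\preceq i\text{ or }k\preceq j\}.$$

Undirected edges thus join variables at the same instant, and bidirected edges join variables that overlap in time. Instantaneous timetables give the chain graphs with a fixed sequence of blocks.

**Proposition 3 (Learning from a timetable).** *Let $\tau$ be a timetable.*

1. *Each $G^\tau_S$ is a maximal anterial graph, in which $C^\tau_{ij}$ is a separator of every $ij\notin S$.*
2. *Let $P\in\mathbb P_c$, or let $P\in\mathbb P_+$ with $\tau$ instantaneous. Let $S(P)$ be the set of pairs $ij$ that are dependent given $C^\tau_{ij}$. Then $P$ is Markovian to $G^\tau_S$ if and only if $S\supseteq S(P)$. The only Pearl-minimal member of $\mathbb G_\tau$ is $G^\tau_{S(P)}$.*

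Learning therefore takes one prespecified test for each pair. Given the Markov property, the exact correctness condition is that the endpoints of each true edge $ij$ are dependent given the single set $C^\tau_{ij}$. Any other violation of faithfulness is harmless.

**Example 2 (Overlapping intervals).** Give nodes $1,2,3,4$ the intervals $[0,1]$, $[2,3]$, $[4,5]$, $[0,5]$. The first three variables are successive measurements, and each may be confounded with the fourth. The conditioning sets are

$$C^\tau_{12}=C^\tau_{14}=\emptyset,\qquad C^\tau_{13}=\{2\},\qquad C^\tau_{23}=C^\tau_{24}=\{1\},\qquad C^\tau_{34}=\{1,2\}.$$

Overlap is not transitive here, so this timetable is not a sequence of blocks. ◊

### 3.2 Characterising Decisive Classes

Our main results say that timetables are the only possibility. No structure is assumed of the class beyond fullness. For instance, it need not be closed under edge deletion, and the type of an edge may depend on the rest of the graph.

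**Theorem 1 (With composition).** *For a full class $\mathbb G$, the following are equivalent:*

1. *$\mathbb G$ is decisive for $\mathbb P_c$.*
2. *$U_{\mathcal M_{\rm sp}}(P)=\top$ for every $P\in\mathbb P_c$.*
3. *$\mathbb G$ is equivalent to $\mathbb G_\tau$ for some timetable $\tau$.*

**Theorem 2 (Without composition).** *For a full class $\mathbb G$, the following are equivalent:*

1. *$\mathbb G$ is decisive for $\mathbb P_+$.*
2. *$U_{\mathcal M_{\rm sp}}(P)=\top$ for every $P\in\mathbb P_+$.*
3. *$\mathbb G$ is equivalent to $\mathbb G_\tau$ for some instantaneous timetable $\tau$.*

*If $\mathbb P_+$ is replaced by the family of all distributions, no full class satisfies Item 1 or Item 2.*

Teh et al. show that sparsity gives the weakest correctness condition among the notions of minimality that they compare. By these theorems, it nevertheless needs exactly the same knowledge as Pearl-minimality to give uniqueness for every distribution in a full class. The theorems also separate two cases for latent confounding. Under composition a full decisive class can include it, whereas without composition every member must be Markov equivalent to a chain graph.

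The main step uses only Gaussian distributions.

**Proposition 4 (Gaussian distributions force a timetable).** *Suppose that $\mathbb G$ contains a complete graph and, for each pair, a graph in which only that pair is non-adjacent. If $U_{\mathcal M_{\rm sp}}(P)=\top$ for every $P\in\mathbb P_N$, then there is a timetable $\tau$ such that every member of $\mathbb G_\tau$ is Markov equivalent to a member of $\mathbb G$.*

*Remark 2.* Up to equivalence, the classes $\mathbb G_\tau$ are therefore both the largest decisive classes for $\mathbb P_c$ and the smallest full decisive classes for $\mathbb P_N$. The containment in Proposition 4 can be strict: on three nodes, every member of $\mathbb P_N$ is faithful to a DAG, so the class of all DAGs is decisive for $\mathbb P_N$. ◊

## 4 Applications to DAGs

### 4.1 Necessity of a Causal Order

**Corollary 1 (Full classes of DAGs).** *A full class of DAGs is decisive for $\mathbb P_+$ if and only if, after relabelling the nodes, it is equivalent to one of the following:*

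1. *The DAGs in which every edge points to its larger endpoint.*
2. *The DAGs with no collider inside $\{1,2,3\}$, in which every edge not inside $\{1,2,3\}$ points to its larger endpoint.*

Apart from one variation on the first three variables, the classical assumption of a known causal order is thus necessary for full classes.

### 4.2 Required and Forbidden Edges

Background knowledge in the sense of Meek (1995) consists of a set $R$ of required directed edges and a set $F$ of forbidden ones. Let $\mathbb G(R,F)$ be the class of DAGs containing $R$ and avoiding $F$, which we assume is non-empty. This class is usually not full.

Call a directed edge *possible* if it occurs in some member. Equivalently, it is not forbidden, and adding it to $R$ creates no directed cycle.

**Theorem 3 (Exact condition on required and forbidden edges).** *For $\mathbb G(R,F)$, the following are equivalent:*

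1. *The class is decisive for $\mathbb P_+$.*
2. *$U_{\mathcal M_{\rm sp}}(P)=\top$ for every $P\in\mathbb P_c$.*
3. *Members with the same skeleton are Markov equivalent.*
4. *Whenever $u,v,w$ are distinct and $u\to v$, $v\to u$ and $w\to v$ are all possible, either $R$ contains both $w\to u$ and $w\to v$, or $R$ contains a directed path from $u$ to $w$.*

Item 4 can be checked in $O(n^3)$ time.

*Remark 3.* If $R$ is empty, Item 4 says that an edge may have unknown direction only when neither endpoint has another possible parent. The possible edges may form directed cycles, so they need not be compatible with one causal order.

When no edge is possible in both directions, uniqueness follows from Peters et al. (2014), who show that two distinct causally minimal DAGs for a positive distribution orient some edge oppositely. Our proof of sufficiency extends their argument of removing childless nodes. ◊

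## 5 Applications to Minimality

### 5.1 Minimal Graphs from Partial Orders

Given a strict partial order $<$ on $V$, Bernstein et al. (2020) define an ancestral graph $AG(<,P)$. Nodes $i$ and $j$ are adjacent when they are dependent given all other nodes below $i$ or $j$. The edge follows the order if they are comparable, and is bidirected otherwise. Their Example 1 uses two unrelated two-element chains to show that $P$ need not be Markovian to this graph.

That pattern is the only obstruction. An *interval order* is a partial order with a representation by intervals $[s_i,f_i]$ such that $i<j$ exactly when $f_i<s_j$. By Fishburn (1970), these are the partial orders that contain no two unrelated two-element chains.

**Corollary 2 (Valid partial orders).** *The following are equivalent: every $P\in\mathbb P_c$ is Markovian to $AG(<,P)$; every $P\in\mathbb P_N$ is Markovian to $AG(<,P)$; and $<$ is an interval order.*

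### 5.2 Consulting an Expert after Seeing the Data

One might hope to need much less than a causal order by computing the minimal graphs first, and then asking an expert to choose among them.

**Proposition 5 (Number of minimal classes).** *In the class of all DAGs, every $P\in\mathbb P_+$ has at most $n!$ Pearl-minimal MECs. Some $P\in\mathbb P_c$ has at least $(n-\lceil\log_2n\rceil)!$ MECs of sparsest Markov graphs.*

Under either minimality assumption, identifying the true MEC thus takes $\log_2 n!-O(\log^2n)$ yes-or-no questions in the worst case. This holds even when the questions are arbitrary and depend on $P$. To leading order, it is the number needed to specify a causal order.

## 6 Summary and Discussion

For knowledge that excludes no skeleton, we have determined when minimality alone identifies the MEC. The knowledge must be a timetable of intervals for positive compositional distributions, and a timetable of instants for all positive distributions. We have also settled the question for required and forbidden edges in DAGs.

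For other classes that exclude skeletons, Proposition 2 gives an exact criterion in terms of distributions, but we have not found a graphical one. We have also not classified the additional graphs that a decisive class can contain in the Gaussian case.

## Appendix

### Proofs

We use the following known results.

- **(K1)** (Verma and Pearl, 1988.) Fix a topological order of a DAG $G$. A semi-graphoid contains $J(G)$ if and only if it makes each node independent of its earlier non-parents given its parents.
- **(K2)** (Chickering, 1995.) Reversing $u\to v$ in a DAG gives a Markov equivalent DAG if and only if the edge is *covered*, meaning that $\operatorname{pa}(v)=\operatorname{pa}(u)\cup\{u\}$.
- **(K3)** (Lauritzen and Sadeghi, 2018.) For a maximal anterial graph $G$, the set $J(G)$ is a compositional graphoid. A compositional graphoid contains $J(G)$ if and only if it contains $(i,j,\operatorname{ant}(i,j))$ for all non-adjacent $i,j$.
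- **(K4)** (Frydenberg, 1990; Lauritzen, 1996, Section 3.2.3.) Let $G$ have ordered blocks, with undirected edges within blocks and directed edges from earlier to later blocks. A positive distribution is Markovian to $G$ if and only if every non-adjacent pair is independent given all other nodes up to and including the later of their blocks.
- **(K5)** (See Studený, 2005.) Let $P\otimes P'$ be the law of $((X_i,X_i'))_{i\in V}$, where $X\sim P$ and $X'\sim P'$ are independent. Then $J(P\otimes P')=J(P)\cap J(P')$.

We identify a centred Gaussian distribution with its covariance matrix $\Sigma$. It satisfies $A\perp\!\!\!\perp B\mid C$ exactly when

$$\sigma_{ij\cdot C}=\Sigma_{ij}-\Sigma_{iC}\Sigma_{CC}^{-1}\Sigma_{Cj}$$

vanishes for all $i\in A$ and $j\in B$.

We begin with two auxiliary lemmas. Faithful Gaussian distributions are known to exist for ancestral graphs (Richardson and Spirtes, 2002) and chain graphs (Peña, 2011), and the idea of working near the identity matrix appears in Lněnička and Matúš (2007). We prove the version that we need.

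Give each edge $e$ of an anterial graph $G$ a weight $\theta_e$. Let $U$ and $\Omega$ be the symmetric weight matrices of the undirected and bidirected edges. Let $B_{vu}$ be the weight of $u\to v$, or zero if there is no such edge. Put

$$L=I-U-B,\qquad W=I-U+\Omega,\qquad \Sigma(\theta)=L^{-1}WL^{-T}.$$

For small $\theta$ this matrix is positive definite and analytic in $\theta$, and

$$\Sigma(\theta)=I+U+B+B^T+\Omega+O(|\theta|^2). \tag{2}$$

**Lemma 1.** *The function $\sigma_{ij\cdot C}(\theta)$ vanishes identically near $0$ if and only if $i\perp_Gj\mid C$.*

*Proof.* Let $N=V\setminus C$, and let $L_N$ consist of the columns of $L$ indexed by $N$. The conditional covariance matrix given $C$ is $(L_N^TW^{-1}L_N)^{-1}$, which is the upper left block of the inverse of

$$M=\begin{pmatrix}0&L_N^T\\L_N&-W\end{pmatrix}.$$

Group the coordinates of $M$ by node, so that nodes in $N$ have two coordinates and nodes in $C$ have only the second. Set

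$$\Lambda=\begin{pmatrix}0&1\\1&-1\end{pmatrix},\qquad t=\binom10,\qquad h=\binom01,\qquad \ell=\Lambda h.$$

The diagonal block of a node is $\Lambda$. The $(u,v)$ block of an edge $e$ is $-\theta_e$ times $th^T$, $hh^T$ or $\Lambda$, according as the edge is $u\to v$, $u\leftrightarrow v$ or $u-v$. In all these blocks, the first coordinate of a node in $C$ is deleted. The Neumann series of $M^{-1}$ around its block diagonal gives

$$\sigma_{ij\cdot C}(\theta)=\sum_{\omega}\kappa(\omega)\prod_{e\in\omega}\theta_e,$$

where $\omega$ ranges over walks from $i$ to $j$, and edges are counted with multiplicity.

To describe $\kappa(\omega)$, call a maximal undirected subwalk lying in $N$ a *run*. An end of a run has type $h$ if the adjoining edge has an arrowhead there, type $\ell$ if that edge is undirected, and type $t$ otherwise. In particular, the two ends of the walk have type $t$. Multiplying the blocks along $\omega$ shows that $\kappa(\omega)$ is the product of:

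- $x^T\Lambda^{-1}y$ for each run with end types $x,y$;
- $-1$ for each visit to $C$, and for each traversal of an undirected edge inside $C$;
- $0$ for each traversal of a directed edge whose tail is in $C$.

The factors for runs are

$$\begin{array}{c|ccc}&t&h&\ell\\\hline t&1&1&0\\h&1&0&1\\\ell&0&1&-1\end{array}$$

A section avoiding $C$ thus contributes zero exactly when it is a collider section. A section meeting $C$ contributes zero exactly when it is not one. Hence $\kappa(\omega)=\pm1$ for connecting walks, and $\kappa(\omega)=0$ otherwise. This proves the "if" direction.

For the converse we must exclude cancellation. Choose a connecting walk with the fewest runs. Call a connected component of the undirected edges on $N$ a *piece*, counting isolated nodes as pieces.

Suppose that three runs lie in one piece, with entry and exit types $(x_a,y_a)$ for $a=1,2,3$, in their order along the walk. For $a<b$, we can replace everything from the start of run $a$ to the end of run $b$ by an undirected path in the piece. The new walk has fewer runs and so is not connecting, which forces $x_a^T\Lambda^{-1}y_b=0$. Each row of the table has only one zero. Taking $a=1$ therefore gives $y_2=y_3$, and taking $a=2$ gives $x_2^T\Lambda^{-1}y_2=0$, a contradiction. Thus each piece contains at most two runs.

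Now consider any connecting walk from $i$ to $j$ with the same multiset of edges. The multiset determines the number of visits to $C$ and of traversals of undirected edges inside $C$. It also determines the numbers $n_t,n_h,n_\ell$ of run ends of each type in each piece, and $n_t+n_h+n_\ell\le4$.

Suppose that a piece has $p$ runs with end types $\{t,h\}$ and $q$ runs with end types $\{h,\ell\}$. Then

$$p+q=n_h,\qquad p\le n_t,\qquad q\le n_\ell,\qquad p\equiv n_t,\quad q\equiv n_\ell\pmod 2.$$

Two different solutions would require $n_t,n_h,n_\ell\ge2$, which is impossible. The number $(n_\ell-q)/2$ of runs with both ends of type $\ell$ is therefore determined. All these walks have the same sign, so their monomial has a non-zero coefficient. ∎

Next, choose a set $C_e\subseteq V\setminus e$ for every pair $e$. On correlation matrices, $\sigma_{ij\cdot C}=\Sigma_{ij}+O(\|\Sigma-I\|^2)$. By the inverse function theorem, the map $\Sigma\mapsto(\sigma_{e\cdot C_e})_e$ has an analytic local inverse $\Phi$ on an open cube $Q$ centred at $0$, with $\Phi(0)=I$. We call $\Phi$ the *chart* of $(C_e)$. For every pair $e$ and every $C\subseteq V\setminus e$,

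$$\sigma_{e\cdot C}(\Phi(r))=r_e+O(|r|^2). \tag{3}$$

For a set of pairs $S$, put $Q_S=\{r\in Q:r_e=0\text{ for all }e\notin S\}$.

**Lemma 2.** *Let $G$ be a maximal anterial graph with skeleton $S$.*

1. *If $C_e$ is a separator of $e$ for every $e\notin S$, then $J(G)$ is the set of independencies that hold throughout $\Phi(Q_S)$.*
2. *If every member of $\Phi(Q_S)$ is Markovian to $G$, then $C_e$ is a separator of $e$ for every $e\notin S$.*
3. *Two maximal anterial graphs with the same skeleton, and with a common separator for each non-adjacent pair, are Markov equivalent.*

*Proof.* By (2), the correlation matrices of $\Sigma(\theta)$, for small $\theta$, form a submanifold $\mathcal N$ of dimension $|S|$ through $I$. The set $\Phi(Q_S)$ is also such a submanifold. If one of two submanifolds of equal dimension contains the other near $I$, then they coincide near $I$.

In Item 1, Lemma 1 gives $\mathcal N\subseteq\Phi(Q_S)$ near $I$, so the two coincide there. The claim follows from Lemma 1 and analyticity on the connected set $Q_S$.

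For Item 2, choose separators $C'_e$ in $G$ for $e\notin S$, and arbitrary sets for $e\in S$. Let $\Phi'$ be their chart, defined on $Q'$. By hypothesis, $\Phi(Q_S)\subseteq\Phi'(Q'_S)$ near $I$, so both coincide with $\mathcal N$ there. For $e\notin S$, the function $\sigma_{e\cdot C_e}$ therefore vanishes on $\mathcal N$ near $I$, and Lemma 1 applies.

Item 3 follows from Item 1. ∎

**Proof of Proposition 1.** Suppose that $J(G)\subsetneq J(H)\subseteq J(P)$. Each non-adjacent pair of $G$ has a separator, which is also a separator in $H$. Thus $\operatorname{sk}(H)\subseteq\operatorname{sk}(G)$. Equality would contradict Lemma 2(3), so $H$ has fewer edges than $G$. ∎

**Lemma 3.** *For every set of pairs $S$, some $P_S\in\mathbb P_c$ is Markovian to exactly those graphs whose skeletons contain $S$.*

*Proof.* Independently for each $ij\in S$, draw two fair bits that agree with probability $3/4$, and give one to $i$ and one to $j$. Let $X_i$ be the tuple of bits given to $i$. The joint law $P_S$ is positive. By (K5), it satisfies $A\perp\!\!\!\perp B\mid C$ exactly when no pair in $S$ joins $A$ to $B$. This relation satisfies composition.

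If $S\subseteq\operatorname{sk}(G)$, then $P_S$ is Markovian to $G$, because adjacent nodes are never separated. Otherwise, maximality gives a separator of some pair in $S$, and the corresponding independence fails in $P_S$. ∎

**Proof of Proposition 2.** By Lemma 3, every member with skeleton $S$ is a sparsest Markov graph of $P_S$. This proves Item 1.

For Item 2, suppose that $\mathbb G$ is decisive. Let $P\in\mathbb P(G)\cap\mathbb P(H)$ and $S=\operatorname{sk}(G)\cap\operatorname{sk}(H)$. By (K5), $P\otimes P_S$ belongs to $\mathbb P$ and is Markovian to $G$ and $H$. Each of $J(G)$ and $J(H)$ is contained in the separations of some Pearl-minimal member for $P\otimes P_S$. By uniqueness, one such member $K$ satisfies

$$J(G)\cup J(H)\subseteq J(K)\subseteq J(P)\cap J(P_S).$$

These inclusions force $\operatorname{sk}(K)=S$. By Proposition 1 and Item 1, the MEC of $K$ does not depend on $P$. Hence $\mathbb P(G)\cap\mathbb P(H)=\mathbb P(K)$.

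Conversely, let $G,H$ be Pearl-minimal for $P\in\mathbb P$, and let $K$ be as in the statement. Lemma 1, with $\theta$ outside finitely many proper analytic subsets, gives a Gaussian distribution faithful to $K$. It is Markovian to $G$ and $H$, so $J(G)\cup J(H)\subseteq J(K)\subseteq J(P)$. Minimality gives $J(G)=J(K)=J(H)$. ∎

**Proof of Proposition 3.** The relation $\preceq$ is transitive, since $s_k\le f_k$ for all $k$. A semi-directed path from $i$ to $j$ thus implies $i\preceq j$, and then no edge between them has an arrowhead at $i$. So $G_S^\tau$ is anterial.

Fix $ij\notin S$ with $s_i\le s_j$, and let $D=\{k\ne j:k\preceq j\}$. Then $C^\tau_{ij}=D\setminus\{i\}$.

Suppose that a walk from $i$ to $j$ is connecting given this set. Every node on it has a possibly trivial semi-directed path to $D\cup\{i,j\}$: follow tails along the walk until reaching a collider section or an endpoint. Every node of $D\cup\{i,j\}$ starts no later than $s_j$, so the whole walk lies in $D\cup\{i,j\}$. Its penultimate node $k$ is adjacent to $j$, and hence lies in $D\setminus\{i\}$. The last edge is then $k\to j$ or $k-j$. In either case, a non-collider section meets $C^\tau_{ij}$, a contradiction. This proves Item 1.

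In Item 2, necessity of $S\supseteq S(P)$ follows from Item 1. For instantaneous $\tau$ and $P\in\mathbb P_+$, sufficiency is (K4).

For $P\in\mathbb P_c$, let $S\supseteq S(P)$, keep $i,j,D$ as above, and put $Z=D\setminus(\operatorname{ant}(i,j)\cup\{i\})$. No $z\in Z$ is adjacent to $j$, since the edge would be a semi-directed path from $z$ to $j$. Also $s_z\le s_j$, so $C^\tau_{zj}=D\setminus\{z\}$. We therefore have

$$j\perp\!\!\!\perp z\mid D\setminus\{z\}\quad(z\in Z),\qquad j\perp\!\!\!\perp i\mid D\setminus\{i\}.$$

If $i\in D$, repeated intersection gives $j\perp\!\!\!\perp Z\cup\{i\}\mid D\setminus(Z\cup\{i\})$. If $i\notin D$, intersection gives $j\perp\!\!\!\perp Z\mid D\setminus Z$, and contraction then gives the same conclusion. Since $D\setminus(Z\cup\{i\})=\operatorname{ant}(i,j)$, decomposition and (K3) show that $P$ is Markovian to $G^\tau_S$.

This argument applies to any compositional graphoid. Applying it to $J(G^\tau_{S(P)})$ gives $J(G^\tau_S)\subseteq J(G^\tau_{S(P)})$ whenever $S\supseteq S(P)$. By maximality, the inclusion is strict unless $S=S(P)$. ∎

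**Proof of Proposition 4.** For each pair $e$, choose a member in which only $e$ is non-adjacent, and a separator $C_e$ of $e$ in that member. Let $\Phi$ be the chart of $(C_e)$.

*Step 1. For every $S$, some $K_S\in\mathbb G$ has skeleton $S$ and has $C_e$ as a separator of every $e\notin S$.*

We use induction on the number of pairs outside $S$. The cases of zero and one pair hold by hypothesis. Otherwise, take distinct $e,e'\notin S$.

Choose $r\in Q_S$ at which none of the finitely many analytic functions $\sigma_{ij\cdot C}\circ\Phi$ vanishes, except those that vanish on all of $Q_S$. Let $P=\Phi(r)$. By (3), no pair in $S$ is conditionally independent under $P$. Every member to which $P$ is Markovian therefore has a skeleton containing $S$.

By induction and Lemma 2(1), $P$ is Markovian to $K_{S\cup\{e\}}$ and $K_{S\cup\{e'\}}$. These graphs are not Markov equivalent, and both have $|S|+1$ edges. Since $U_{\mathcal M_{\rm sp}}(P)=\top$, the distribution $P$ is Markovian to a member $K_S$ with fewer edges, whose skeleton must be $S$. By the choice of $r$, every member of $\Phi(Q_S)$ is Markovian to $K_S$. Lemma 2(2) completes the induction.

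*Step 2. The sets $C_{ij}$ come from a binary relation.*

For each node $k$, define

$$H_k=\{i\ne k:k\notin C_{ij}\text{ for some }j\notin\{i,k\}\}.$$

This set is never a singleton. Let $T_k$ be the graph from Step 1 whose skeleton is the star joining $k$ to all other nodes. By (1), the edge $ik$ of $T_k$ has an arrowhead at $k$ whenever $i\in H_k$. Applying (1) again shows that, for distinct $i,j,k$, we have $k\notin C_{ij}$ exactly when $i,j\in H_k$.

For distinct $k,i$, write $k\sqsubseteq i$ if $i\notin H_k$. Then

$$C_{ij}=\{k\notin\{i,j\}:k\sqsubseteq i\text{ or }k\sqsubseteq j\}. \tag{4}$$

*Step 3. For distinct nodes, the following implications hold:*

$$k\sqsubseteq l\text{ and }l\sqsubseteq i\quad\Longrightarrow\quad k\sqsubseteq i, \tag{5}$$

$$b\sqsubseteq d\text{ and }c\sqsubseteq a\quad\Longrightarrow\quad b\sqsubseteq a\text{ or }c\sqsubseteq d. \tag{6}$$

Suppose that (5) fails. Then $k\notin C_{ij}$ for some $j\notin\{i,k\}$, and $j\ne l$ by (4). In $T_k$, the edges $ik$ and $jk$ have arrowheads at $k$. Since $k\in C_{il}$, the edge $kl$ has no arrowhead at $k$, so it is $k\to l$ or $k-l$. Also $l\in C_{ij}$. For either type of edge, the walk $\langle i,k,l,k,j\rangle$ is connecting given $C_{ij}$, contradicting Step 1.

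Suppose that (6) fails. By (5), neither $b\sqsubseteq c$ nor $c\sqsubseteq b$ holds. Thus $b\notin C_{ac}$ and $c\notin C_{bd}$. In $K_{\{ab,bc,cd\}}$, both v-configurations are colliders. But $b,c\in C_{ad}$ by (4), so $\langle a,b,c,d\rangle$ is connecting given $C_{ad}$. This again contradicts Step 1.

*Step 4. Constructing the timetable.*

We adapt the standard representation of interval orders (Fishburn, 1970). Declare $k\sqsubseteq k$ when $k\sqsubseteq l\sqsubseteq k$ for some $l\ne k$. By (5), the extended relation is transitive. Let $D_j=\{k:k\sqsubseteq j\}$.

Implication (6) now holds even when nodes coincide. If $b=d$, replace $d$ by a node $d'\ne b$ with $b\sqsubseteq d'\sqsubseteq b$, which leaves $D_d$ unchanged. Treat $c=a$ in the same way. The cases $b=c$ and $a=d$ are then trivial, and the cases $b=a$ and $c=d$ follow from transitivity. Hence the sets $D_j$ are nested.

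Put $s_j=|D_j|$ and $f_k=\min\{s_j:k\sqsubseteq j\}$, taking the minimum of the empty set to be $n+1$. Transitivity gives $s_k\le f_k$. Nestedness shows that $k\sqsubseteq j$ exactly when $f_k\le s_j$. These intervals form a timetable $\tau$, and $C^\tau_{ij}=C_{ij}$ by (4).

By Step 1, Proposition 3(1) and Lemma 2(3), $K_S$ is Markov equivalent to $G^\tau_S$ for every $S$. ∎

**Proof of Theorem 1.** Proposition 3 gives $3\Rightarrow1$, and Proposition 1 gives $1\Rightarrow2$. Under Item 2, Proposition 4 gives a timetable $\tau$ such that $\mathbb G$ represents every MEC of $\mathbb G_\tau$. These MECs account for every skeleton, so by Proposition 2(1) the class represents no others. ∎

**Proof of Theorem 2.** The implications $3\Rightarrow1\Rightarrow2$ follow in the same way. Assume Item 2. By the preceding proofs, we may take $\mathbb G=\mathbb G_\tau$, with $\tau$, $C_{ij}$, $H_k$ and $\sqsubseteq$ as constructed there.

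We first claim that no distinct $i,j,k$ satisfy both $k\notin C_{ij}$ and $j\notin C_{ik}$. Otherwise, consider the noisy parity distribution, a familiar source of ambiguous colliders (Marx et al., 2021). All variables other than $X_k$ are independent fair bits, and $X_k$ is $X_i\oplus X_j$, flipped independently with probability $1/4$.

This distribution is positive, and its three special variables are pairwise independent. By (1), the members with skeletons $\{ik,jk\}$ and $\{ij,jk\}$ are both colliders, so the distribution is Markovian to both. A graph with at most one edge separates one of the three nodes from the other two given $\emptyset$, and the corresponding independence fails. The two members are therefore non-equivalent sparsest Markov graphs, proving the claim.

Now suppose that distinct $j,k$ are incomparable, so that $j\in H_k$ and $k\in H_j$. These sets are not singletons, so choose $i\in H_k\setminus\{j\}$ and $l\in H_j\setminus\{k\}$. The claim gives $i\notin H_j$ and $l\notin H_k$. Thus $j\sqsubseteq i$, $k\sqsubseteq l$ and $i\ne l$. By (6), $j\sqsubseteq l$ or $k\sqsubseteq i$, contrary to the choice of $l$ and $i$.

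The reflexive closure of $\sqsubseteq$ is therefore a total preorder. Placing each node at its rank gives an instantaneous timetable with the same relation on distinct nodes, and hence the same class. This proves Item 3.

For the last assertion, it now suffices to consider an instantaneous timetable. Take distinct nodes with $s_i\le s_j\le s_k$. Let $X_i=X_j=X_k$ be one fair bit, and let the other variables be constant. The members with skeletons $\{ij,ik\}$ and $\{ij,jk\}$ have no collider, so this distribution is Markovian to both. As above, it is Markovian to no graph with at most one edge. Uniqueness thus fails for $\mathcal M_{\rm sp}$, and by Proposition 1 also for $\mathcal M$. ∎

**Proof of Corollary 1.** By Theorem 2, a full decisive class is equivalent to some $\mathbb G_\tau$ with $\tau$ instantaneous. Call the nodes at one instant a block. If the first block is a singleton, merge it with the second. This changes no $C^\tau_{ij}$, and so preserves the MECs by Lemma 2(3). We may thus choose distinct nodes $a,b$ in the first block.

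Suppose that a later block contains distinct nodes $j,k$. By (1), a DAG equivalent to $a\to j-k\leftarrow b$ has no collider. Its path from $a$ to $b$ is then connecting given $C^\tau_{ab}$, a contradiction. Hence all later blocks are singletons.

The first block has at most three nodes, since otherwise the class contains an undirected four-cycle, and every acyclic orientation of that cycle has a collider. If it has two nodes, splitting it changes no $C^\tau_{ij}$ and gives the first class in the statement. If it has three, then each DAG in the second class has the sets $C^\tau_{ij}$ as separators of its non-adjacent pairs. That class is full, so it is equivalent to $\mathbb G_\tau$ by Lemma 2(3).

Conversely, both classes are equivalent to classes of instantaneous timetables, so Theorem 2 applies. ∎

**Proof of Theorem 3.** Propositions 1 and 2 give $1\Rightarrow2\Rightarrow3$.

$(3\Rightarrow4)$ Let $u,v,w$ be as in Item 4. The members $R\cup\{u\to v\}$ and $R\cup\{v\to u\}$ have the same skeleton, so (K2) gives $\operatorname{pa}_R(u)=\operatorname{pa}_R(v)$. If $w$ belongs to this set, we are done.

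Suppose that it does not, and that $R$ has no directed path from $u$ to $w$. Consider

$$R\cup\{w\to v,\ u\to v\}\qquad\text{and}\qquad R\cup\{w\to v,\ v\to u\}.$$

Each added edge is possible, so a directed cycle would have to use both added edges. In the first graph this cannot happen, because both point to $v$. In the second, it would require a directed path from $u$ to $w$ in $R$. Both graphs are therefore members with the same skeleton. They are not Markov equivalent by (K2), since $w$ is a parent of $v$ but not of $u$. This contradicts Item 3.

$(4\Rightarrow1)$ It suffices to show that, if $P\in\mathbb P_+$ is Markovian to members $G$ and $H$, then some member $K$ satisfies

$$J(G)\cup J(H)\subseteq J(K)\subseteq J(P). \tag{7}$$

We use induction on the number of nodes, the case of one node being trivial. Let $v$ be childless in $H$, and hence in $R$.

We first make $v$ childless in $G$, by changes that keep $G$ in the class, keep $P$ Markovian to it, and do not shrink $J(G)$. Let $c$ be the last child of $v$ in a topological order of $G$. The edge $v\to c$ is not required.

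*Case 1: $c\notin\operatorname{pa}_H(v)$.* Let $T$ be the nodes before $c$ other than $v$, and let $T'$ be the nodes after $c$. The set $T\cup\{c\}$ contains the parents of $v$, its children, and their other parents in $G$. The Markov properties for $G$ and $H$, respectively, give

$$v\perp\!\!\!\perp T'\mid T\cup\{c\},\qquad v\perp\!\!\!\perp c\mid T\cup T'.$$

Intersection and decomposition give $c\perp\!\!\!\perp v\mid T$. We also have $c\perp\!\!\!\perp T\setminus\operatorname{pa}_G(c)\mid\operatorname{pa}_G(c)$. A second application of intersection gives

$$c\perp\!\!\!\perp(T\setminus\operatorname{pa}_G(c))\cup\{v\}\mid\operatorname{pa}_G(c)\setminus\{v\}.$$

By (K1), we may delete $v\to c$.

*Case 2: $c\in\operatorname{pa}_H(v)$.* Both directions of $vc$ are possible, so Item 4 applies to this pair in both orders. Since $v$ is childless in $R$, every other parent of $c$ in $G$ is a required parent of $v$. No parent of $v$ in $G$ is reached from $c$ by a directed path in $R$, since $G$ is acyclic. Every such parent is therefore a required parent of $c$. Hence $v\to c$ is covered, and by (K2) we may reverse it.

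Each change reduces the number of children of $v$, so eventually $v$ is childless in both graphs. Let $V'=V\setminus\{v\}$ and $A=\operatorname{pa}_G(v)\cap\operatorname{pa}_H(v)$. The local Markov properties at $v$, with weak union and intersection, give

$$v\perp\!\!\!\perp V'\setminus A\mid A.$$

No directed path in $R$ passes through $v$, so the knowledge restricted to $V'$ satisfies Item 4. Apply the induction hypothesis to $G-v$, $H-v$ and the marginal of $P$ on $V'$, obtaining a graph $K'$. Add $v$ to $K'$ as a childless node with parents $A$. The resulting graph $K$ belongs to the class, and (K1) with weak union gives both inclusions in (7). ∎

**Proof of Corollary 2.** Represent an interval order by intervals, and increase every right endpoint by a sufficiently small amount. The resulting timetable has $i\preceq j$ exactly when $i<j$. Thus $AG(<,P)=G^\tau_{S(P)}$, and Proposition 3 applies to every $P\in\mathbb P_c$.

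If $<$ is not an interval order, there are distinct nodes with $c<a$ and $b<d$, and no other relations among them. Let $C_{ij}$ be the conditioning sets defining $AG$, and let $\Phi$ be their chart. Take $P=\Phi(r)$, where $r_{ab}=r_{bc}=r_{cd}=\varepsilon>0$ and all other coordinates are zero. The edges of $AG(<,P)$ are then exactly $a\leftrightarrow b\leftrightarrow c\leftrightarrow d$.

If $P$ were Markovian to this graph, its only non-zero correlations would be $\Sigma_{ab},\Sigma_{bc},\Sigma_{cd}$. Each equals $\varepsilon+O(\varepsilon^2)$ by (3). Since $b,c\in C_{ad}$, we would have

$$0=r_{ad}=\frac{\Sigma_{ab}\Sigma_{bc}\Sigma_{cd}}{1-\Sigma_{bc}^2},$$

which is false for small $\varepsilon$. ∎

**Proof of Proposition 5.** A Pearl-minimal DAG is also Pearl-minimal among the DAGs consistent with any one of its topological orders. By Proposition 3, each of the $n!$ orders gives only one such DAG.

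For the lower bound, set aside $m=\lceil\log_2n\rceil$ nodes as markers. Form a skeleton $S$ by making the other $n-m$ nodes a clique, and joining each of them to a different subset of the markers. Orient all marker edges away from the markers, and orient the clique by any total order. By Lemma 3, each resulting DAG is a sparsest Markov graph of $P_S$.

Two different orders disagree on some pair $ab$. After possibly exchanging $a$ and $b$, some marker $k$ is adjacent to $b$ but not to $a$. The v-configuration $\langle k,b,a\rangle$ is a collider in exactly one of the two DAGs, so by (1) they are not Markov equivalent. ∎

## References

Andrews, B., Spirtes, P. and Cooper, G. F. (2020). On the completeness of causal discovery in the presence of latent confounding with tiered background knowledge. *AISTATS*.

Bang, C. W. and Didelez, V. (2025). Constraint-based causal discovery with tiered background knowledge and latent variables in single or overlapping datasets. arXiv:2503.21526.

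Bernstein, D. I., Saeed, B., Squires, C. and Uhler, C. (2020). Ordering-based causal structure learning in the presence of latent variables. *AISTATS*.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.

Fishburn, P. C. (1970). Intransitive indifference with unequal indifference intervals. *Journal of Mathematical Psychology*, 7.

Forster, M., Raskutti, G., Stern, R. and Weinberger, N. (2018). The frugal inference of causal relations. *British Journal for the Philosophy of Science*, 69.

Frydenberg, M. (1990). The chain graph Markov property. *Scandinavian Journal of Statistics*, 17.

Kauermann, G. (1996). On a dualization of graphical Gaussian models. *Scandinavian Journal of Statistics*, 23.

Lam, W.-Y., Andrews, B. and Ramsey, J. (2022). Greedy relaxations of the sparsest permutation algorithm. *UAI*.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

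Lauritzen, S. and Sadeghi, K. (2018). Unifying Markov properties for graphical models. *Annals of Statistics*, 46.

Lněnička, R. and Matúš, F. (2007). On Gaussian conditional independence structures. *Kybernetika*, 43.

Marx, A., Gretton, A. and Mooij, J. M. (2021). A weaker faithfulness assumption based on triple interactions. *UAI*.

Meek, C. (1995). Causal inference and causal explanation with background knowledge. *UAI*.

Meek, C. and Sadeghi, K. (2026). Characterizing and identifying separable graphical models. arXiv:2607.01057.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Peña, J. M. (2011). Faithfulness in chain graphs: the Gaussian case. *AISTATS*.

Peters, J., Mooij, J. M., Janzing, D. and Schölkopf, B. (2014). Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15.

Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7.

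Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics*, 30.

Studený, M. (2005). *Probabilistic Conditional Independence Structures*. Springer.

Teh, K. Z., Sadeghi, K. and Soo, T. (2024). A general framework on conditions for constraint-based causal learning. arXiv:2408.07575.

Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41.

Verma, T. and Pearl, J. (1988). Causal networks: semantics and expressiveness. *UAI*.

Wermuth, N. and Sadeghi, K. (2012). Sequences of regressions and their independences. *TEST*, 21.
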